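# Indirect Rate Distortion Functions of Stationary Sources under an $f$-Separable Distortion Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stavrou, Shkel and Kountouris showed that, for i.i.d. sources on finite alphabets, the indirect rate distortion function (iRDF) under an average $f$-separable distortion constraint reduces to a classical RDF with one amended distortion measure. We study sources with memory, for which this reduction can fail.

For stationary ergodic sources on standard Borel alphabets, we consider criteria satisfying an integrability and a quantizability assumption. We prove that the reduction holds for all such criteria if and only if the posterior correlations of the source vanish on average along a sequence of block lengths. A memoryless observation channel with a density guarantees this for every ergodic input if and only if it is injective. When the past and future of the ergodic source–observation pair share finite information, we determine the iRDF whether or not the reduction holds, using finitely many amended distortion measures. On finite alphabets, we also give a multi-letter formula for every stationary source, ergodic or not. Two examples are solved in closed form.

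## I. Introduction

Rate distortion theory [1] usually measures the fidelity of a block by the arithmetic mean of its per-letter distortions. In the indirect problem of Dobrushin and Tsybakov [2], the encoder sees an observation $\mathbf z$ in place of the source $\mathbf x$. Since the criterion is linear, one can average it over the posterior law of the source and obtain a direct problem with an amended distortion.

Shkel and Verdú [3] introduced the nonlinear, $f$-separable criterion
$$d_f^n(x^n,\hat x^n)=f^{-1}\Big(\frac1n\sum_{i=1}^n f(d(x_i,\hat x_i))\Big).$$
Stavrou, Shkel and Kountouris combined the two models. Their main result [4, Theorem 1] states that, for an i.i.d. pair on finite alphabets,
$$\mathcal I_{f,d}(D)=\mathcal I_{\bar d}(f(D))=\mathcal R_{\tilde d}(f(D))\quad\text{for all }D.\tag{1}$$
Here $\mathcal I$ and $\mathcal R$ denote indirect and direct RDFs under average distortion, $\bar d=f\circ d$, and $\tilde d$ is the posterior mean of $\bar d$.

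Each of the two generalizations, taken alone, extends to ergodic sources. Their combination (1) does not. The observation may leave a global ambiguity, such as a sign or a phase, which does not average out over a block. A nonlinear criterion can then reward an encoder for guessing it.

We prove the following results, of which (i)–(iii) assume the conditions (B1)–(B3) of Section IV.

(i) A necessary and sufficient condition on an ergodic source for (1) to hold for all criteria (Theorem 1). General alphabets and unbounded distortions are allowed.

(ii) A characterization of the memoryless channels with a density for which (1) holds for all ergodic inputs and criteria (Corollary 1), and of the functions $f$ for which it holds for all ergodic sources and distortions (Corollary 2).

(iii) The exact iRDF of every ergodic pair with finite past–future information, including irreducible finite-state hidden Markov pairs (Theorem 2).

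(iv) A formula for every stationary pair on finite alphabets (Theorem 3).

Theorems 1 and 2 each contain (1) for i.i.d. pairs. Like the classical RDF of a source with memory, our general formulas are multi-letter.

## II. Problem Formulation

Let $\mathbf w_i=(\mathbf x_i,\mathbf z_i)$, $i\in\mathbb Z$, be stationary, and let $T$ be the left shift. The alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are standard Borel. We write $\mathbf z$ for the whole sequence and $\mathbf z^n=(\mathbf z_1,\dots,\mathbf z_n)$. Logarithms are natural, vector inequalities are componentwise, and $\inf\emptyset=\infty$.

The distortion $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ is measurable. The function $f$ is continuous and strictly increasing on $[0,\infty)$. Adding a constant to $f$ does not change $d_f^n$, so we take $f(0)=0$. Put $g=f^{-1}$, with $g=\infty$ on $[\sup f,\infty)$. Then $d_f^n=g(\bar d^n)$, where $\bar d^n$ is the arithmetic mean of $\bar d$ over the block.

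**Definition 1** (iRDF). A code is a measurable map $\mathbf z^n\mapsto\hat{\mathbf x}^n$ with $M_n<\infty$ values. A sequence of codes has rate $R$ if $\limsup\frac1n\log M_n\le R$. Let $\mathcal D_{f,d}(R)$ be the infimum of $\limsup\mathbf E\,d_f^n(\mathbf x^n,\hat{\mathbf x}^n)$ over such sequences, and put
$$\mathcal I_{f,d}(D)=\inf\{R>0:\mathcal D_{f,d}(R)\le D\}.$$
The excess distortion iRDF $\hat{\mathcal I}_{f,d}(D)$ is the infimum of the rates at which, for each $\gamma>0$, one can achieve $\mathbf P[d_f^n>D+\gamma]\to0$. The subscript $f$ is dropped when $f$ is the identity.

A diagonal argument shows that $\mathcal D_{f,d}(R)$ is attained, so this agrees with the definition in [4]. Randomized encoders do not reduce the average distortion, because the encoder can always choose the codeword of least posterior expected distortion.

**Definition 2** (Direct RDF with several constraints). Let $\mathbf y$ be a random point of a standard Borel space, with law invariant and ergodic under an invertible map $S$. Given nonnegative measures of distortion $\delta=(\delta_1,\dots,\delta_c)$, put
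$$\delta^k(y,a^k)=\frac1k\sum_{i=1}^k\delta(S^iy,a_i).$$
Let $\mathcal T(R)$ be the closure of the set of $t\in[0,\infty)^c$ such that, for some $k$ and some finite-valued $\hat{\mathbf x}^k$ jointly distributed with $\mathbf y$,
$$I(\mathbf y;\hat{\mathbf x}^k)\le kR,\qquad \mathbf E\,\delta^k(\mathbf y,\hat{\mathbf x}^k)\le t.$$
The direct RDF is $\mathcal R_\delta(t)=\inf\{R>0:t\in\mathcal T(R)\}$.

The amended distortion in (1) is
$$\tilde d(z,a)=\mathbf E[\bar d(\mathbf x_0,a)\mid\mathbf z=z],$$
computed from a regular conditional law. For $(\mathbf y,S,\delta)=(\mathbf z,T,\tilde d)$ we write $\mathcal T(R)=[\Delta(R),\infty)$. In the i.i.d. finite-alphabet case, $\mathcal R_{\tilde d}$ is the single-letter expression of [4].

## III. Prior Work

### A. Direct RDF of Ergodic Sources

We use two classical results. Consider a stationary ergodic source $\mathbf v$, finite source and reproduction alphabets, and a per-letter distortion $\delta'$. For $R>0$ let
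$$\Delta'(R)=\inf_k\min\{\mathbf E\,\delta'^k: I(\mathbf v^k;\hat{\mathbf x}^k)\le kR\}.$$
For every $\eta>0$, the following hold.

**(F1)** *Coding theorem* [5], [6, Sec. 9.8]. For some $k$, a code with at most $e^{kR}$ words has expected distortion at most $\Delta'(R)+\eta$.

**(F2)** *Strong converse* [7]. For codebooks $\mathcal B_n$ of rate $R$,
$$\mathbf P\big[\min_{b\in\mathcal B_n}\delta'^n(\mathbf v^n,b)\le\Delta'(R)-\eta\big]\to0.$$

### B. iRDF and $f$-Separable RDF

The reduction for separable average distortion is classical, also for sources with memory [2], [5], [8], [9]. The direct $f$-separable problem for ergodic sources is solved in [3]. The converse in [4] rests on the indirect strong converse for memoryless sources [10], whose exponent is determined in [11]. That strong converse can fail for ergodic sources, as Example 1 shows.

### C. Related Techniques

Condition (C) below is a finite-window analogue of relative weak mixing [12], [13]. Lemma 5 follows the argument of Rokhlin's skew-product theorem [14], and the construction after it is the standard passage to a group extension. Conditional tail $\sigma$-fields, and the noiseless version of our Example 1, are familiar from filter stability [15].

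Deleting one observation and inverting the channel is an idea from universal denoising [16]. Decay of posterior correlations under added side information was proved in [17]. Independent posterior samples, or replicas, are a standard device in statistical physics.

## IV. Characterization of the Operational Rates for Stationary Sources

### A. Assumptions and Excess Distortion

**Assumptions.**

**(B1)** The process $\mathbf w$ is ergodic.

**(B2)** For each finite $A\subset\hat{\mathcal X}$, the function $\bar d_A(x)=\max_{a\in A}\bar d(x,a)$ satisfies $\mathbf E\,\bar d_A(\mathbf x_0)<\infty$, and the variables $g(\frac1n\sum_{i=1}^n\bar d_A(\mathbf x_i))$, $n\ge1$, are uniformly integrable.

**(B3)** For each $\eta>0$ there are a finite $A\subset\hat{\mathcal X}$, a measurable $Q:\hat{\mathcal X}\to A$, and $r\ge0$ with $\mathbf E\,r(\mathbf x_0)\le\eta$, such that $\bar d(x,Q(a))\le\bar d(x,a)+r(x)$ for all $x,a$.

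Assumption (B2) holds if $d$ is bounded. It also holds if $f$ is convex and each $\bar d(\mathbf x_0,a)$ is integrable, since $g$ then grows at most linearly. By Jensen's inequality, it holds if $f$ is concave and each $d(\mathbf x_0,a)$ is integrable.

Assumption (B3) holds if $\hat{\mathcal X}$ is finite. In Euclidean space it holds for $\bar d=\psi(\|x-a\|)$, with $\psi$ continuous and nondecreasing and $\mathbf E\,\psi(2\|\mathbf x_0\|)<\infty$: project onto a large ball and quantize that ball finely. We apply $Q$ to words letter by letter.

In the next two lemmas, each $\delta_\ell(\mathbf y,a)$ is integrable, and the $\delta_\ell$ satisfy the analogue of (B3) with a common $Q$. All our amended distortions inherit these properties from (B2) and (B3).

**Lemma 1** (Direct coding with several constraints). *Let $R>0$.*

*(a) For $t\in\mathcal T(R)$ and $\eta>0$, there are $k$ and a measurable map $\varphi$ with at most $e^{kR}$ values in $\hat{\mathcal X}^k$ such that $\mathbf E\,\delta^k(\mathbf y,\varphi(\mathbf y))\le t+\eta$.*

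*(b) If $F$ is compact and disjoint from $\mathcal T(R)$, and the codebooks $\mathcal B_n$ have rate $R$, then $\mathbf P[\delta^n(\mathbf y,b)\in F\text{ for some }b\in\mathcal B_n]\to0$.*

*Proof.* Fix a probability vector $\lambda$ and put $\Delta_\lambda=\inf_{t\in\mathcal T(R)}\lambda\cdot t$. Take $A,Q$ from (B3). Choose a finite-valued function $v$ and $\delta'\ge0$ with
$$\mathbf E\max_{a\in A}|\lambda\cdot\delta(\mathbf y,a)-\delta'(v(\mathbf y),a)|\le\eta.$$
The source $\mathbf v_i=v(S^i\mathbf y)$ is ergodic. Its test channels are also test channels from $\mathbf y$. Conversely, a test channel from $\mathbf y$, followed by $Q$, induces one from $\mathbf v^k$ with no larger mutual information. Hence
$$\Delta_\lambda-\eta\le\Delta'(R)\le\Delta_\lambda+2\eta.$$
By (F1), some $\varphi$ has $\lambda\cdot\mathbf E\,\delta^k\le\Delta_\lambda+4\eta$. By the ergodic theorem, with probability tending to one, $\lambda\cdot\delta^n(\mathbf y,b)\ge\delta'^n(\mathbf v^n,Q(b))-3\eta$ for all $b$. Thus (F2) gives
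$$\mathbf P\big[\min_{b\in\mathcal B_n}\lambda\cdot\delta^n(\mathbf y,b)<\Delta_\lambda-5\eta\big]\to0.\tag{2}$$

Let $\mathcal T_0\subset\mathcal T(R)$ be the closure of the set of vectors dominating $\mathbf E\,\delta^k(\mathbf y,\varphi(\mathbf y))$ for some $k$ and some $\varphi$ with at most $e^{kR}$ values. It is upward closed, and concatenation of codes shows that it is convex. We have shown that $\inf_{\mathcal T_0}\lambda\cdot t=\Delta_\lambda$. By separation,
$$\mathcal T_0=\{t:\lambda\cdot t\ge\Delta_\lambda\text{ for all }\lambda\}=\mathcal T(R).$$
This proves (a). For (b), cover $F$ by finitely many half-spaces $\{\lambda\cdot t<\Delta_\lambda-5\eta\}$ and apply (2). ∎

The next lemma deals with the possibility that $S^k$ is not ergodic, in the manner of [6, Sec. 9.8].

**Lemma 2** (Cycling through phases). *Given $\varphi$ as in Lemma 1(a), there are a finite set $A$ and maps $\varphi_n$ with at most $e^{nR}$ values in $A^n$ such that $\delta^n(\mathbf y,\varphi_n(\mathbf y))\to\mathbf E\,\delta^k(\mathbf y,\varphi(\mathbf y))$ in $L^1$.*

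*Proof.* Let $N=\lfloor(n-k)/k^2\rfloor$. For $0\le s<k$ and $0\le j<N$, put $u=s(Nk+1)+jk$ and place $\varphi(S^u\mathbf y)$ in positions $u+1,\dots,u+k$. Fill the remaining positions, fewer than $k^2+k$, with a fixed letter.

Let $h(y)=\delta^k(y,\varphi(y))$, and let $h^*$ be the $S^k$-invariant $L^1$ limit of $\frac1N\sum_{j<N}h\circ S^{jk}$. The mean distortion on segment $s$ tends in $L^1$ to $h^*\circ S^s$. The function $\frac1k\sum_{s<k}h^*\circ S^s$ is $S$-invariant, so it equals $\mathbf E\,h$. ∎

**Lemma 3** (Excess distortion and an upper bound). *Under (B1)–(B3),*
$$\hat{\mathcal I}_{f,d}(D)=\mathcal I_{\bar d}(f(D))=\mathcal R_{\tilde d}(f(D)).$$
*Moreover, $\mathcal D_{f,d}(R)\le g(\Delta(R))$ for $R>0$, with equality if $f$ is concave.*

*Proof.* Apply Lemma 1(a) to $(\mathbf z,T,\tilde d)$ with $t=\Delta(R)$. After a change on an event of small probability, $\varphi$ depends on finitely many coordinates and has no new values. By integrability we can keep
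$$\tau:=\mathbf E\,\bar d^k(\mathbf x^k,\varphi(\mathbf z))=\mathbf E\,\tilde d^k(\mathbf z,\varphi(\mathbf z))\le\Delta(R)+2\eta.$$
Apply Lemma 2 to $(\mathbf w,T,\bar d)$. Only boundedly many blocks use observations outside $\{1,\dots,n\}$, and we fill these with the fixed letter. The resulting codes satisfy $\bar d^n\to\tau$ in $L^1$. By (B2), $\mathbf E\,d_f^n\to g(\tau)$. This proves all the upper bounds.

Conversely, every code satisfies $\mathbf E\,\bar d^n=\mathbf E\,\tilde d^n$. At rate $R$, Lemma 1(b) gives
$$\liminf\mathbf E\,\bar d^n\ge\Delta(R).\tag{3}$$
This determines $\mathcal I_{\bar d}$, and Jensen's inequality gives the claim for concave $f$.

Finally, suppose $\mathbf P[\bar d^n>f(D+\gamma)]\to0$, and apply $Q$ to the codewords. The new distortion is at most $f(D+\gamma)+\frac1n\sum r(\mathbf x_i)$ outside an event of vanishing probability. It is always at most $\frac1n\sum\bar d_A(\mathbf x_i)$, which is uniformly integrable. So (3) yields $\Delta(R)\le f(D+\gamma)+\eta$. Let $\eta,\gamma\to0$. ∎

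Only the first equality of (1) therefore remains in question.

### B. When the Reduction Holds

For a finite measurable partition $\mathcal P$ of $\mathcal X$ and a $\sigma$-field $\mathcal G$, define
$$\kappa_n(\mathcal P|\mathcal G)=\frac1{n^2}\sum_{i,j=1}^n\sum_{B\in\mathcal P}\mathbf E\,\big|\mathrm{Cov}(1_B(\mathbf x_i),1_B(\mathbf x_j)\mid\mathcal G)\big|.$$

**Lemma 4** (Concentration). *Assume (B2). For finite $A$ and $\eta>0$, there are $\mathcal P$ and $C<\infty$ such that, for all $n$, all $\mathcal G$, and all $\mathcal G$-measurable $\hat{\mathbf x}^n\in A^n$,*
$$\big\|\bar d^n(\mathbf x^n,\hat{\mathbf x}^n)-\mathbf E[\bar d^n(\mathbf x^n,\hat{\mathbf x}^n)|\mathcal G]\big\|_1\le2\eta+C\sqrt{\kappa_n(\mathcal P|\mathcal G)}.$$

*Proof.* Approximate $\bar d(x,a)$ by $\sum_{B\in\mathcal P}c_{B,a}1_B(x)$ so that the maximal error over $a\in A$ has mean at most $\eta$. This costs $2\eta$. For each $B$, the variable
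$$\frac1n\sum_i c_{B,\hat{\mathbf x}_i}\big(1_B(\mathbf x_i)-\mathbf P[\mathbf x_i\in B|\mathcal G]\big)$$
has second moment at most $\max_a c_{B,a}^2\,\kappa_n(\mathcal P|\mathcal G)$, as one sees by conditioning on $\mathcal G$. Sum over $B$. ∎

We will also use the following consequence of stationarity and martingale convergence. For integrable $\phi$,
$$\frac1n\sum_{i=1}^n\big\|\mathbf E[\phi(\mathbf x_i)|\mathbf z^n]-\mathbf E[\phi(\mathbf x_i)|\mathbf z]\big\|_1\to0.\tag{4}$$

**Theorem 1** (Necessary and sufficient condition). *Under (B1), the following are equivalent.*

1. *Identity (1) holds for every $(\hat{\mathcal X},f,d)$ satisfying (B2) and (B3).*
2. *Identity (1) holds whenever $\hat{\mathcal X}$ is finite, $d$ is bounded and $f$ is convex.*
3. *For every finite measurable partition $\mathcal P$ of $\mathcal X$,*
$$\liminf_{n\to\infty}\kappa_n(\mathcal P|\mathbf z^n)=0.\tag{C}$$

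*Proof.* Clearly 1 implies 2.

*3 implies 1.* Take codes of rate $R>0$. Given $\eta$, take $A,Q$ from (B3) and $\mathcal P$ from Lemma 4. Along a subsequence supplied by (C), Lemma 4 and (4) give
$$\big\|\bar d^n(\mathbf x^n,Q(\hat{\mathbf x}^n))-\tilde d^n(\mathbf z,Q(\hat{\mathbf x}^n))\big\|_1\le2\eta+o(1).$$
By Lemma 1(b), $\mathbf E[\Delta(R)-\tilde d^n(\mathbf z,Q(\hat{\mathbf x}^n))]^+\to0$. Using (B3), we obtain
$$\liminf\mathbf E[\Delta(R)-\bar d^n(\mathbf x^n,\hat{\mathbf x}^n)]^+\le3\eta.$$
Since $\eta$ is arbitrary, this lower limit is zero. As $g$ is nonnegative, nondecreasing and continuous, $\limsup\mathbf E\,d_f^n\ge g(\Delta(R))$. Lemma 3 now gives (1).

*2 implies 3.* Suppose $\kappa_n(\mathcal P|\mathbf z^n)\ge\kappa>0$ for all large $n$. Let $\chi(x)=(1_B(x))_{B\in\mathcal P}$. The encoder draws $\mathbf x'^n$ from the posterior law of $\mathbf x^n$ given $\mathbf z^n$. Put
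$$\mathbf m_i=\mathbf E[\chi(\mathbf x_i)|\mathbf z^n],\quad \xi_i=\chi(\mathbf x_i)-\mathbf m_i,\quad \xi'_i=\chi(\mathbf x'_i)-\mathbf m_i,\quad \mathbf q_n=\frac1n\sum_i\langle\xi_i,\xi_i'\rangle.$$
Then $|\mathbf q_n|\le2$ and $\mathbf E\,\mathbf q_n=0$. Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbf E\,\mathbf q_n^2=\frac1{n^2}\sum_{i,j}\sum_{B,B'}\mathbf E\big[\mathrm{Cov}(1_B(\mathbf x_i),1_{B'}(\mathbf x_j)|\mathbf z^n)^2\big]\ge\frac{\kappa^2}{|\mathcal P|}.$$
Hence
$$\mathbf E\,\mathbf q_n^+=\tfrac12\mathbf E|\mathbf q_n|\ge\rho:=\frac{\kappa^2}{4|\mathcal P|}.$$
By (4) and the ergodic theorem, $\frac1n\sum\|\xi_i\|^2$ tends in $L^1$ to
$$\mu=\mathbf E\big\|\chi(\mathbf x_0)-\mathbf E[\chi(\mathbf x_0)|\mathbf z]\big\|^2.$$

Let $\epsilon=\rho/2$ and $\bar d(x,a)=\|\chi(x)-a\|^2$, for $a$ in the probability simplex. Thus $\bar d\le2$. Let $\hat{\mathcal X}$ be a finite net of the simplex such that rounding to it changes $\bar d$ by at most $\epsilon^2$. The encoder sends the rounded value of $\mathbf m_i+\epsilon\xi_i'$, which lies in the simplex. Then
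$$\bar d^n\le\frac1n\sum_i\|\xi_i\|^2-2\epsilon\mathbf q_n+3\epsilon^2,$$
and so
$$\liminf\mathbf E[\mu-\bar d^n]^+\ge2\epsilon\rho-3\epsilon^2=\rho^2/4.$$

Now define
$$g(t)=\min(t,\mu)+\frac{\rho^2}{16}[t-\mu]^+,\qquad f=g^{-1},\qquad d=g\circ\bar d.$$
The function $f$ is convex, and $\limsup\mathbf E\,d_f^n\le D:=\mu-\rho^2/8$. Thus $\mathcal I_{f,d}(D)\le\log|\hat{\mathcal X}|$. On the other hand, $f(D)=D<\mu$, and no estimator based on $\mathbf z$ has mean squared error below $\mu$. Hence $\mathcal I_{\bar d}(f(D))=\infty$, and (1) fails. ∎

For an i.i.d. pair, only the terms $i=j$ contribute to $\kappa_n(\mathcal P|\mathbf z^n)$, so (C) holds. The next result verifies (C) with no mixing assumption on the source. Call a channel *injective* if distinct input laws produce distinct output laws.

**Corollary 1** (Memoryless observation channels). *Let $\mathbf z$ be the output of a memoryless channel with a density $p(z|x)$ relative to a $\sigma$-finite measure $\nu$. Then (1) holds for every stationary ergodic input and every criterion satisfying (B2) and (B3) if and only if the channel is injective.*

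*Proof.* The pair is a factor of the product of an ergodic process and an i.i.d. process, so (B1) holds.

Suppose the channel is injective. Fix a measurable set $B$ and put $\phi=1_B$. For $k\ge1$, let
$$\mathcal G_k=\sigma(\mathbf z_i:i\ne k),\qquad \xi_k=\phi(\mathbf x_0)-\mathbf E[\phi(\mathbf x_0)|\mathcal G_k].$$
Since $\mathcal G_k\supset\sigma(\mathbf z_i:i<k)$, martingale convergence gives $\epsilon_k:=\|\mathbf E[\xi_k|\mathbf z]\|_1\to0$. On $L^1(P_{\mathbf x_0})$, define the seminorms
$$N_k(u)=\|\mathbf E[\xi_k\,u(\mathbf x_k)|\mathcal G_k]\|_1\le\|u\|_1.$$

For bounded $\psi$, write $W\psi(x)=\int\psi(z)p(z|x)\nu(dz)$. Given $\mathbf x$ and $\mathcal G_k$, the observation $\mathbf z_k$ has density $p(\cdot|\mathbf x_k)$. Therefore
$$N_k(W\psi)=\|\mathbf E[\xi_k\psi(\mathbf z_k)|\mathcal G_k]\|_1\le\|\psi\|_\infty\epsilon_k\to0.$$
The functions $W\psi$ are dense in $L^1(P_{\mathbf x_0})$. Indeed, if a bounded $h$ annihilates all of them, then $h^+P_{\mathbf x_0}$ and $h^-P_{\mathbf x_0}$ have the same mass and the same output, so injectivity forces $h=0$. Consequently $N_k(u)\to0$ for every integrable $u$.

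Test $\xi_k\phi(\mathbf x_k)$ against a function of $\mathbf z$ bounded by one, and integrate over $\mathbf z_k$ first. This gives
$$\|\mathbf E[\xi_k\phi(\mathbf x_k)|\mathbf z]\|_1\le\int N_k\big(\phi\,p(z|\cdot)\big)\,\nu(dz).$$
The integrand tends to zero and is dominated by $\mathbf E\,p(z|\mathbf x_0)$, which has integral one. So the right side tends to zero. Since also $\epsilon_k\to0$,
$$\mathrm{Cov}(\phi(\mathbf x_0),\phi(\mathbf x_k)|\mathbf z)=\mathrm{Cov}(\xi_k,\phi(\mathbf x_k)|\mathbf z)\to0\quad\text{in }L^1.$$
Stationarity yields $\kappa_n(\mathcal P|\mathbf z)\to0$. The law of total covariance and (4) give $\kappa_n(\mathcal P|\mathbf z^n)\le\kappa_n(\mathcal P|\mathbf z)+o(1)$. Thus (C) holds.

Conversely, let two distinct laws have the same output. The normalized positive and negative parts of their difference are laws $\mu_0,\mu_1$ with the same output, and $\mu_0(B)=1$, $\mu_1(B)=0$ for some $B$. Draw a fair bit $\theta$, and then independent $\mathbf x_i\sim\mu_{(i+\theta)\bmod2}$. This input is stationary and ergodic, and $\mathbf z$ is independent of $\theta$. Each $1_B(\mathbf x_i)$ equals $\theta$ or $1-\theta$, so all its posterior covariances have absolute value $1/4$. Hence (C) fails, and Theorem 1 applies. ∎

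Injective channels include the binary symmetric channel with crossover probability other than $1/2$, the erasure channel with erasure probability below one, and the additive Gaussian channel.

### C. Sources with Finite Past–Future Information

We now determine the iRDF without assuming (C), provided that
$$I_{\rm pf}:=I(\mathbf w_{\le0};\mathbf w_{>0})<\infty.$$
If past and future are conditionally independent given a state with $s$ values, then $I_{\rm pf}\le\log s$. The ambiguity left by the observation is described, modulo null sets, by
$$\mathcal K=\bigcap_{n\ge1}\sigma(\mathbf z,\mathbf x_{\le-n}).$$

**Lemma 5** (Finite ambiguity). *Assume (B1) and $I_{\rm pf}<\infty$. There are an integer $c\le e^{I_{\rm pf}}$ and a variable $\mathbf j$, uniform on $\{1,\dots,c\}$ and independent of $\mathbf z$, such that $\mathcal K=\sigma(\mathbf z,\mathbf j)$. Moreover, $\mathbf j\circ T=\alpha_{\mathbf z}(\mathbf j)$ for a measurable family of permutations $\alpha_z$.*

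*Proof.* Modulo null sets, $\mathcal K=\sigma(\mathbf z,\mathbf u)$ for a real random variable $\mathbf u$. Let $\mathbf u'$ be a finite-valued function of $\mathbf u$. By martingale convergence, data processing, stationarity and the chain rule,
$$H(\mathbf u'|\mathbf z)=\lim_n I(\mathbf u';\mathbf x_{>-n}|\mathbf z)\le I(\mathbf x_{\le0};\mathbf x_{>0}|\mathbf z)\le I_{\rm pf}.$$
Let $\mathbf p$ be the conditional probability, given $\mathbf z$, of the realized value of $\mathbf u$. Refining $\mathbf u'$ and using monotone convergence gives $\mathbf E[-\log\mathbf p]\le I_{\rm pf}$. In particular, $\mathbf p>0$ almost surely.

Both $\mathcal K$ and $\sigma(\mathbf z)$ are shift invariant. Thus, given $\mathbf z$, the variables $\mathbf u$ and $\mathbf u\circ T$ determine each other. It follows that $\mathbf p\circ T=\mathbf p$, so $\mathbf p$ is constant by ergodicity.

The conditional law of $\mathbf u$ is therefore uniform on $c=1/\mathbf p$ points. Let $\mathbf j$ be the rank of $\mathbf u$ among them. Given $\mathbf z$, the variables $\mathbf j$ and $\mathbf j\circ T$ determine each other, which defines $\alpha_{\mathbf z}$. ∎

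Given $\mathbf z$, one cannot tell which of the $c$ alternatives is true, but one can label them consistently in time. Give pairs $(z,\pi)$, with $\pi$ a permutation of $\{1,\dots,c\}$, the product of $P_{\mathbf z}$ and the uniform law. This law is preserved by
$$S(z,\pi)=(Tz,\alpha_z\circ\pi).$$
Since $\mathbf z$ is ergodic, an $S$-invariant set contains the same number of permutations above almost every $z$. Its measure is thus a multiple of $1/c!$.

Condition on an invariant set of least positive measure. This gives an ergodic $\mathbf y=(\mathbf z,\boldsymbol\pi)$ whose first marginal is still $P_{\mathbf z}$. Define $c$ amended distortions by
$$\tilde d_\ell((z,\pi),a)=\mathbf E[\bar d(\mathbf x_0,a)\mid\mathbf z=z,\ \mathbf j=\pi(\ell)],\qquad1\le\ell\le c.$$
In this subsection, $\mathcal T(R)$ refers to $(\mathbf y,S,\tilde d_1,\dots,\tilde d_c)$.

**Theorem 2** ($f$-separable iRDF under average distortion). *Assume (B1)–(B3) and $I_{\rm pf}<\infty$. For $R>0$,*
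$$\mathcal D_{f,d}(R)=\min_{t\in\mathcal T(R)}\frac1c\sum_{\ell=1}^c g(t_\ell).\tag{5}$$
*Consequently,*
$$\mathcal I_{f,d}(D)=\inf\Big\{\mathcal R_{\tilde d_1,\dots,\tilde d_c}\big(f(D_1),\dots,f(D_c)\big):\ D_\ell\ge0,\ \frac1c\sum_{\ell=1}^cD_\ell\le D\Big\}.\tag{6}$$

For an i.i.d. pair, $I_{\rm pf}=0$. Then $c=1$, and (6) is the result of [4].

*Proof.* Write $G(t)=\frac1c\sum g(t_\ell)$. Its sublevel sets are compact, and a constant reproduction has finite cost. So the minimum in (5) exists and is finite. Formula (6) follows from (5) by putting $D_\ell=g(t_\ell)$.

*Step 1: Concentration.* Generate $\boldsymbol\pi$ from $\mathbf z$, conditionally independently of $\mathbf x$. The label $\boldsymbol\ell=\boldsymbol\pi^{-1}(\mathbf j)$ is uniform and independent of $\mathbf y$. Put $\mathcal G=\sigma(\mathbf y,\boldsymbol\ell)$. The conditional laws of $\mathbf x$ given $\mathcal G$ and given $\mathcal K$ coincide. The permutation in $S^i\mathbf y$ sends $\boldsymbol\ell$ to $\mathbf j\circ T^i$, so
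$$\mathbf E[\bar d(\mathbf x_i,a)|\mathcal G]=\tilde d_{\boldsymbol\ell}(S^i\mathbf y,a).$$
For an indicator $\phi$, reverse martingale convergence gives
$$\big\|\mathrm{Cov}(\phi(\mathbf x_0),\phi(\mathbf x_{-k})|\mathcal K)\big\|_1\le\big\|\mathbf E[\phi(\mathbf x_0)|\mathbf z,\mathbf x_{\le-k}]-\mathbf E[\phi(\mathbf x_0)|\mathcal K]\big\|_1\to0.$$
Hence $\kappa_n(\mathcal P|\mathcal G)\to0$ for every $\mathcal P$. By Lemma 4, for any fixed finite $A$ and any functions $\hat{\mathbf x}^n\in A^n$ of $\mathbf y$,
$$\big\|\bar d^n(\mathbf x^n,\hat{\mathbf x}^n)-\tilde d^n_{\boldsymbol\ell}(\mathbf y,\hat{\mathbf x}^n)\big\|_1\to0.\tag{7}$$

*Step 2: Converse.* Take codes of rate $R$, and let $\gamma>0$ be smaller than the minimum in (5). If there is no such $\gamma$, the converse is trivial. The compact set $F=\{t\ge0:G(t)\le\gamma\}$ is disjoint from $\mathcal T(R)$.

The function $g_*=\min(g,c\gamma)$ is bounded and uniformly continuous. Let $\omega_*$ be its modulus of continuity. For nonnegative $t\notin F$, we have $\frac1c\sum g_*(t_\ell)\ge\gamma$.

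Take $Q$ from (B3) and put $\mathbf t_\ell=\tilde d_\ell^n(\mathbf y,Q(\hat{\mathbf x}^n))$. By (B3), the ergodic theorem and (7),
$$\bar d^n(\mathbf x^n,\hat{\mathbf x}^n)\ge\mathbf t_{\boldsymbol\ell}-2\eta$$
with probability tending to one. By Lemma 1(b), $\mathbf P[\mathbf t\in F]\to0$. Since $\boldsymbol\ell$ is uniform and independent of $\mathbf t$,
$$\mathbf E\,d_f^n\ge\mathbf E\,\frac1c\sum_\ell g_*(\mathbf t_\ell)-\omega_*(2\eta)-o(1)\ge\gamma-\omega_*(2\eta)-o(1).$$
Let $\eta\to0$, and then let $\gamma$ increase to the minimum.

*Step 3: Achievability.* Let $t$ attain the minimum. Lemmas 1(a) and 2, together with (7), give maps $\varphi_n$ with at most $e^{nR}$ values in $A^n$ such that
$$\bar d^n(\mathbf x^n,\varphi_n(\mathbf y))\to t'_{\boldsymbol\ell}\quad\text{in }L^1,$$
for some vector $t'\le t+\eta$.

The encoder sees only $\mathbf z^n$, so it draws $\hat{\mathbf x}^n$ from the conditional law of $\varphi_n(\mathbf y)$ given $\mathbf z^n$. Put $m=\lfloor\sqrt n\rfloor$ and $\mathbf s=\mathbf x_{m+1}^{n-m}$. The relative entropy of the law of $(\mathbf s,\mathbf z^n,\varphi_n(\mathbf y))$ with respect to that of $(\mathbf s,\mathbf z^n,\hat{\mathbf x}^n)$ is $I(\mathbf s;\varphi_n(\mathbf y)|\mathbf z^n)$. By data processing and the chain rule, it is at most
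$$I(\mathbf s;\mathbf z|\mathbf z^n)\le I(\mathbf w_{>m};\mathbf z_{\le0}|\mathbf z_1^m)+I(\mathbf w_{\le n-m};\mathbf z_{>n}|\mathbf z_{n-m+1}^n).$$
By stationarity, the right side equals
$$\big[I(\mathbf w_{>0};\mathbf z_{\le0})-I(\mathbf w_{>0};\mathbf z_{1-m}^0)\big]+\big[I(\mathbf w_{\le0};\mathbf z_{>0})-I(\mathbf w_{\le0};\mathbf z_1^m)\big].$$
All four terms are at most $I_{\rm pf}$. Both brackets tend to zero, by continuity of mutual information along increasing $\sigma$-fields. Pinsker's inequality shows that the two laws merge in total variation.

The $2m$ omitted positions contribute at most $2m\,\mathbf E\,\bar d_A(\mathbf x_0)/n\to0$ in mean. Hence $\bar d^n(\mathbf x^n,\hat{\mathbf x}^n)$ converges in law to $t'_{\boldsymbol\ell}$. By (B2), $\mathbf E\,d_f^n\to G(t')$. Let $\eta\to0$. ∎

### D. Arbitrary Stationary Sources on Finite Alphabets

We finally drop both ergodicity and the condition on $I_{\rm pf}$. The $c$ alternatives are replaced by $m$ samples from the posterior.

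For a law $P$ on $(\mathcal X^k)^m$, let $\mathbf u=(\mathbf u^{(1)},\dots,\mathbf u^{(m)})\sim P$ and define the finite-dimensional optimization problem
$$V_{m,k}(P,R)=\min_{q(\hat x^k|u):\ I(\mathbf u;\hat{\mathbf x}^k)\le kR}\ \frac1m\sum_{\ell=1}^m g\big(\mathbf E\,\bar d^k(\mathbf u^{(\ell)},\hat{\mathbf x}^k)\big).$$
Given $\mathbf z^n$, draw $\mathbf x^{(1)},\dots,\mathbf x^{(m)}\in\mathcal X^n$ independently from the posterior. Cut this $m$-row array into $N=\lfloor n/k\rfloor$ consecutive blocks of length $k$. Let $\mathbf P_n$ be the type, that is, the empirical law, of these blocks.

**Theorem 3** (General stationary sources). *Let $\mathbf w$ be stationary, let all three alphabets be finite, and let $R>0$. Then*
$$V_m(R)=\lim_{k\to\infty}\limsup_{n\to\infty}\mathbf E\,V_{m,k}(\mathbf P_n,R)$$
*exists, and*
$$V_m(R)\le\mathcal D_{f,d}(R)\le V_m(R)+\epsilon_m,$$
*where $\epsilon_m\to0$ depends only on $m$, $f$ and $d$. In particular, $\mathcal D_{f,d}(R)=\lim_mV_m(R)$. If $g$ is Lipschitz on $[0,\max\bar d]$, then $\epsilon_m=O(m^{-1/2})$.*

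*Proof.* Let $\Gamma=\max\bar d$, and let $\omega$ be the modulus of continuity of $g$ on $[0,\Gamma]$. For a codebook $\mathcal B$, put
$$L(\mathcal B)=\mathbf E\min_{b\in\mathcal B}\mathbf E[d_f^n(\mathbf x^n,b)|\mathbf z^n],\qquad L_m(\mathcal B)=\mathbf E\min_{b\in\mathcal B}\frac1m\sum_\ell d_f^n(\mathbf x^{(\ell)},b).$$
The first is the least average distortion obtainable with $\mathcal B$.

*Step 1: Reduction to a direct problem.* Moving the minimum inside the conditional expectation shows that $L_m\le L$. For the reverse bound, approximate $g$ on $[0,\Gamma]$ within $\eta$ by a $K$-Lipschitz function $g_K$.

Let $\varepsilon_\ell$ be independent uniform signs. The contraction inequality [18, Ch. 4] states that, for any finite set of vectors $t$,
$$\mathbf E\max_t\sum_\ell\varepsilon_\ell g_K(t_\ell)\le K\,\mathbf E\max_t\sum_\ell\varepsilon_\ell t_\ell.$$
Symmetrization and this inequality, applied conditionally on $\mathbf z^n$, give
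$$\begin{aligned}L-L_m&\le2\eta+2K\,\mathbf E\max_{b\in\hat{\mathcal X}^n}\frac1m\sum_\ell\varepsilon_\ell\,\bar d^n(\mathbf x^{(\ell)},b)\\&=2\eta+\frac{2K}n\sum_{i=1}^n\mathbf E\max_{a\in\hat{\mathcal X}}\frac1m\sum_\ell\varepsilon_\ell\,\bar d(\mathbf x_i^{(\ell)},a)\\&\le2\eta+\frac{2K\Gamma|\hat{\mathcal X}|}{\sqrt m}.\end{aligned}$$
The infimum of the last expression over the approximations defines $\epsilon_m$. It does not depend on $n$, $\mathcal B$ or the source.

Let $\mathcal D^{(m)}(R)$ be the infimum of $\limsup L_m(\mathcal B_n)$ at rate $R$. It remains to show that $\mathcal D^{(m)}(R)=V_m(R)$. Below, $m$ and $k$ are fixed while $n\to\infty$. The last $n-Nk$ positions affect the distortion by $o(1)$.

*Step 2: Achievability.* For each type $P$, round an optimal test channel to a conditional type. This changes its information and cost by $o(1)$, uniformly in $P$. By type covering [19], $e^{N(kR+o(1))}$ words suffice for every array of type $P$ to have the resulting joint type with one of them. There are polynomially many types, so the union of these codebooks has rate $R$. Therefore, for every $k$,
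$$\mathcal D^{(m)}(R)\le\limsup_n\mathbf E\,V_{m,k}(\mathbf P_n,R).\tag{8}$$

*Step 3: Converse.* Take codebooks of rate $R$ and sizes $M_n$, and let $\mathbf b$ attain the minimum in $L_m$. View the first $Nk$ columns of $(\mathbf z^n,\mathbf x^{(1)},\dots,\mathbf x^{(m)})$ as a word $\mathbf U$ of $N$ blocks. Let $\imath=-\log P_{\mathbf U}(\mathbf U)$.

Under the joint block type of $(\mathbf U,\mathbf b)$, let $\hat H$ be the entropy of the $\mathbf U$-block, $\hat H'$ its conditional entropy given the $\mathbf b$-block, and $\hat I=\hat H-\hat H'$. Using this joint type as a test channel and discarding the $\mathbf z$-row gives
$$\frac1m\sum_\ell d_f^n(\mathbf x^{(\ell)},\mathbf b)\ge V_{m,k}(\mathbf P_n,\hat I/k)-o(1).\tag{9}$$

A type class has at most $e^{N\hat H}$ members. For a fixed codeword, a conditional type class has at most $e^{N\hat H'}$ members. Hence
$$\mathbf E\,e^{\imath-N\hat H}\le\mathrm{poly}(n),\qquad \mathbf E\,e^{\imath-N\hat H'}\le M_n\,\mathrm{poly}(n).$$
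Since $\mathbf E\,Y^+\le\log(1+\mathbf E\,e^Y)$ for any $Y$,
$$\mathbf E[\imath-N\hat H]^+=O(\log n),\qquad\mathbf E[\imath-N\hat H'-\log M_n]^+=O(\log n).\tag{10}$$

Put $H_k=H(\mathbf z^k)+mH(\mathbf x^k|\mathbf z^k)$. By stationarity, $H_k/k$ has a limit $h$, so $\zeta_k=|H_k/k-h|+1/k$ tends to zero. The full array has entropy $H_n$, so $\mathbf E\,\imath\ge H_n-O(1)$.

In every block, the $\mathbf z$-row together with any one sample row has the law of $(\mathbf z^k,\mathbf x^k)$. Concavity and subadditivity of entropy thus give $\mathbf E\,\hat H\le H_k$. Therefore $\mathbf E[N\hat H-\imath]\le n\zeta_k+o(n)$. By the first bound in (10), the same estimate holds for the positive part. The second bound in (10) then yields
$$\limsup_n\mathbf E[\hat I/k-R]^+\le\zeta_k.$$
By Markov's inequality, $\hat I/k\le R+\sqrt{\zeta_k}$ except with probability at most $\sqrt{\zeta_k}+o(1)$.

Mixing a test channel with a constant one shows that, for $R'\ge R$,
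$$V_{m,k}(P,R)\le V_{m,k}(P,R')+\omega\big(\Gamma(R'-R)/R\big).$$
Substituting into (9), we obtain
$$\mathcal D^{(m)}(R)\ge\limsup_n\mathbf E\,V_{m,k}(\mathbf P_n,R)-\omega(\Gamma\sqrt{\zeta_k}/R)-g(\Gamma)\sqrt{\zeta_k}.$$
Together with (8), this shows that the limit in $k$ exists and equals $\mathcal D^{(m)}(R)$. ∎

## V. Examples

**Example 1** (Differential observation). Let $\mathbf u_i$ be independent fair bits. Let $\mathbf x_i=\mathbf u_i\oplus\mathbf n_i$, where the independent noise $\mathbf n_i$ is i.i.d. Bernoulli$(\beta)$ with $0\le\beta<1/2$. The encoder observes
$$\mathbf z_i=\mathbf u_i\oplus\mathbf u_{i-1}.$$
This is the binary model of [4, Example 1], except that the encoder knows the channel output only up to one global complement. For $\beta=0$, the pair is a four-state Markov chain.

Let $d(x,a)=\gamma_0$ if $x=a$, and $d(x,a)=\gamma_1>\gamma_0$ otherwise. Put
$$\Lambda(\tau)=g\big((1-\tau)f(\gamma_0)+\tau f(\gamma_1)\big),$$
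and let $h_b$ be the binary entropy function.

**Theorem 4** (Closed-form solution). *In Example 1, with $\tau_q=\beta+(1-2\beta)q$,*
$$\mathcal I_{f,d}(D)=\inf\Big\{\log2-h_b(q):\ 0\le q\le\tfrac12,\ \frac{\Lambda(\tau_q)+\Lambda(1-\tau_q)}2\le D\Big\}.$$
*In contrast, $\mathcal I_{\bar d}(f(D))=\hat{\mathcal I}_{f,d}(D)=\infty$ for every $D<\Lambda(1/2)$.*

*Proof.* Past and future are independent given $\mathbf u_0$, so $c\le2$. The observation leaves two equally likely candidates for $\mathbf u$. By the law of large numbers, every $\mathbf x_{\le-n}$ identifies the true one. Thus $c=2$, and $\mathbf j$ can be identified with $\mathbf u_0$.

The point $\mathbf y$ amounts to a choice of one candidate, which is an i.i.d. sequence of fair bits. Suppose a reproduction disagrees with this candidate with expected frequency $q$. Its two amended distortions are then $f(\Lambda(\tau_q))$ and $f(\Lambda(1-\tau_q))$. The least information per letter at this frequency is $\log2-h_b(q)$. The first formula follows from Theorem 2 and the symmetry $q\leftrightarrow1-q$.

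Finally, $\tilde d$ is identically $f(\Lambda(1/2))$, so Lemma 3 gives the last claim. ∎

*Special case.* For Hamming distortion and $f(t)=t^2$, we have $\Lambda(\tau)=\sqrt\tau$. For $\frac12(\sqrt\beta+\sqrt{1-\beta})\le D\le1/\sqrt2$, Theorem 4 becomes
$$\mathcal I_{f,d}(D)=\log2-h_b\left(\frac{\frac12-\beta-D\sqrt{2-4D^2}}{1-2\beta}\right).$$
Formula (1) would declare every $D<1/\sqrt2$ unachievable at any rate.

**Corollary 2** (Functions for which the reduction always holds). *For a given $f$, identity (1) holds for all sources and distortions satisfying (B1)–(B3) if and only if $f$ is concave.*

*Proof.* Sufficiency is in Lemma 3. If $f$ is not concave, continuity gives $\gamma_0<\gamma_1$ such that $D=(\gamma_0+\gamma_1)/2$ satisfies $f(D)<(f(\gamma_0)+f(\gamma_1))/2$. Apply Theorem 4 with $\beta=0$. The choice $q=0$ gives $\mathcal I_{f,d}(D)\le\log2$, whereas $\mathcal I_{\bar d}(f(D))=\infty$. ∎

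**Example 2** (Gaussian source with memory). Let $\mathbf x$ be a zero-mean stationary Gaussian process with a bounded spectral density $\Phi$, observed in independent white Gaussian noise of variance $\sigma^2>0$. For $p>0$, take $d(x,a)=|x-a|^p$ and $f(t)=t^{2/p}$. Then $\bar d$ is squared error, and (B1)–(B3) hold.

Corollary 1 gives $\mathcal I_{f,d}(D)=\mathcal I_{\bar d}(D^{2/p})$. Put $\Psi=\Phi^2/(\Phi+\sigma^2)$. The classical solution for squared error [2], [5] yields, with a parameter $\theta>0$,
$$\mathcal I_{f,d}(D_\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}\Big[\log\frac{\Psi(\lambda)}{\theta}\Big]^+d\lambda,$$
$$D_\theta=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\big(\Phi(\lambda)-\Psi(\lambda)+\min\{\theta,\Psi(\lambda)\}\big)\,d\lambda\Big)^{p/2}.$$
This source violates all three assumptions of [4] when $\Phi$ is not constant: it has memory, a continuous alphabet and an unbounded distortion.
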